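\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}

\newcommand{\ca}{\mathcal{A}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Cor}{Cor}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{From Local to Unrestricted Queries\\ in Distribution Free Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
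\maketitle

\begin{abstract}
A membership query is \emph{$q$-local} if it lies within Hamming distance $q$ of a training example. Bary-Weisberg, Daniely and Shalev-Shwartz proved, with no complexity assumption, that $n^{0.99}$-local queries cannot help the distribution free learning of DNFs, circuits and threshold circuits, and that queries of constant radius cannot help with sparse polynomial threshold functions. For unrestricted queries, statements of this kind have relied on cryptographic assumptions.

We remove the bound on the radius without making any assumption. A polynomial time learner that asks \emph{arbitrary} membership queries can be turned into one that uses only random examples, for each of the following classes: depth-$d$ threshold circuits with polynomial weights for every $d\ge2$, polynomial threshold functions with polynomial weights, constant depth circuits, formulas, and general circuits. For DNFs, we show that a learner with arbitrary queries would yield a PAC learner for decision trees, that radius $n/2-n^{0.51}$ cannot help, and that radius $n/2$ is already as strong as radius $n$.
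\end{abstract}

\section{Introduction}

A student can prepare for an exam by reading solved problems, or by bringing problems of her own to the teacher. Valiant's model of learning~\cite{Val} has room for both: the learner receives random labelled examples, and may ask \emph{membership queries} about points of its choice. For some classes, such as automata~\cite{Ang} and decision trees~\cite{Bsh}, the only known efficient algorithms need the queries. For richer classes one expects queries to be useless, since the teacher could dismiss as malformed every problem that the student invents.

Angluin and Kharitonov~\cite{AK} made this intuition precise by attaching digital signatures to the examples. Their argument needs one-way functions. Bary-Weisberg, Daniely and Shalev-Shwartz~\cite{BDS} obtained assumption-free results for the \emph{local} queries of Awasthi, Feldman and Kanade~\cite{AFK}, by encoding the examples so that a short step away from any of them is malformed. That argument needs the radius of the queries to be smaller than the distance of the code.

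We show that for many classes neither requirement is necessary. Say that a type of query \emph{cannot help} to learn a class if polynomial time learnability with these queries implies polynomial time learnability without them. All of the following results are distribution free and unconditional.

\begin{itemize}
\item Unrestricted queries cannot help to learn depth-$d$ threshold circuits with polynomial weights, for any $d\ge2$, or polynomial threshold functions with polynomial weights (Corollary~\ref{cor:thr}). The radii reached in~\cite{BDS} were $n^{1-\epsilon_0}$ for the first class and $O(1)$ for the second. Ours is $n$, the largest possible.
\item Unrestricted queries cannot help to learn formulas, general circuits, or constant depth circuits. More exactly, a query learner for depth $d+1$ gives a PAC learner for depth $d$. A query learner for DNFs gives a PAC learner for decision trees and juntas (Corollary~\ref{cor:bool}).
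\item For DNFs themselves we do not reach radius $n$. We raise the radius from $n^{1-\epsilon_0}$ to $n/2-n^{1/2+\epsilon_0}$, and prove that radius $n/2$ is equivalent to radius $n$. The same holds for intersections of halfspaces, decision lists, and circuits of a fixed depth (Theorem~\ref{thm:half}).
\end{itemize}

The first two items follow from one general reduction, Theorem~\ref{thm:main}, which is our main result.

\section{Previous Work}

\paragraph{Membership Queries}
Assuming one-way functions secure against circuits, Angluin and Kharitonov~\cite{AK} proved that DNFs are either learnable without queries or not learnable even with them. Under number theoretic assumptions they also showed that formulas and constant depth threshold circuits are hard to learn with queries. One might try to drop the first assumption by arguing that learning is easy when one-way functions do not exist. However, Xiao~\cite{Xiao} gave an oracle relative to which PAC learning is hard although even auxiliary-input one-way functions do not exist.

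Feldman~\cite{Fel} showed unconditionally that queries cannot help in distribution free \emph{agnostic} learning, and Lange and Qiao~\cite{LQ} proved limitations for testable learning. An agnostic learner must tolerate arbitrary labels. Here the simulated answers have to agree with a small concept. We know of no earlier unconditional elimination of unrestricted queries for the classes above.

\paragraph{Local Membership Queries}
The model is due to~\cite{AFK}, who gave algorithms for locally smooth and product distributions. The closest work to ours is~\cite{BDS}. It shows that radius $n^{1-\epsilon_0}$ cannot help for automata, DNFs, intersections of halfspaces, decision lists, and depth-$d$ circuits and threshold circuits. It also shows that constant radius cannot help for juntas, decision trees, sparse polynomials and sparse polynomial threshold functions. Vardi~\cite{Var} recently proved that PAC learning juntas and decision trees is hard under subexponential LWE. Our results are reductions between learning problems, and do not assert that any of these problems is hard.

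\paragraph{Borrowed Tools}
Letting a concept verify the transcript of a computation is an idea from~\cite{AK}. Lemma~\ref{lem:collision} uses Merkle's trees~\cite{Mer} with the key schedule of Naor and Yung~\cite{NY}. Lemma~\ref{lem:entropy} uses the flattening and hashing technique of statistical zero knowledge~\cite{GSV}; Ong and Vadhan~\cite{OV} use instance-dependent hash functions in a related way. Our tags follow Wegman and Carter~\cite{WC}. Lemma~\ref{lem:tree} is in the spirit of presampling~\cite{Unr} and of lifting theorems~\cite{CLRS,GPW}, and Lemma~\ref{lem:xor} uses the argument behind the XOR lemma for fair decision trees~\cite{Sha}. The passage from distinguishing to learning is Yao's hybrid argument~\cite{Yao}, as in~\cite{Vad}. We prove all of these lemmas in the form needed here.

\section{Setting}

Instances lie in $\cx_n=\{-1,1\}^n$ and labels in $\{-1,1\}$, where $1$ stands for true. When convenient, we identify the two values with the elements of $\F_2$. We write $\ind[\cdot]$ for a $0/1$ indicator and $H$ for Shannon entropy in bits, and set $\sign(0)=1$. Examples are independent pairs $(x,F(x))$ with $x\sim\cd$. The \emph{loss} of a hypothesis $g$ is $\Pr_{x\sim\cd}[g(x)\ne F(x)]$, and its \emph{correlation} with $F$ is $\E_\cd[gF]$. Every class comes with a measure of size.

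\begin{definition}
An algorithm \emph{learns $\ch$ with $q$-local queries}, where $q=q(n)$, if the following holds for every distribution $\cd$ on $\cx_n$ and every $F\in\ch$ of size at most $s$. Given $n,s,\epsilon$ and examples, it queries $F$ only within Hamming distance $q$ of its examples, and with probability at least $3/4$ returns a hypothesis of loss less than $\epsilon$. Both the algorithm and its hypothesis run in time $\poly(n,s,1/\epsilon)$.
\end{definition}

The case $q=0$ is PAC learning, and the case $q=n$ is learning with \emph{unrestricted} queries. In these two cases, padding with dummy variables shows that it makes no difference whether $s$ is an input or, as in~\cite{BDS}, is bounded by an arbitrary fixed polynomial in $n$.

A \emph{depth-$d$ circuit} has AND and OR gates of unbounded fan-in over literals. A \emph{threshold circuit} has gates $\sign(w_0+\sum_iw_iz_i)$ with integer weights, and its size is the number of gates plus the sum of all $|w_i|$. A \emph{polynomial threshold function} (PTF) is $\sign(p)$ for an integer polynomial $p$. Its size is the larger of $2^{\deg p}$ and the $\ell^1$ norm of the coefficients; this is the $\ell^1$ variant considered in~\cite{BDS}. All other circuits below have fan-in two, and $|C|$ counts the inputs and gates of $C$.

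\begin{definition}
A class is \emph{guardable} if, whenever a member $h$ of size $s$ is applied to distinct coordinates of $\cx_N$ and $\psi$ is a DNF on $\cx_N$ with terms of width at most $3$, the function $h\vee\psi$ is a member of size $\poly(N,s)$.
\end{definition}

The \emph{transcript} of a circuit $C$ on input $w$ lists the values of all inputs and gates. A string fails to be a transcript exactly when some gate disagrees with its two inputs. So the non-transcripts are recognized by a DNF $\psi_C$ of width $3$.

\begin{lemma}\label{lem:circuit}
Let $\ch'$ be guardable and learnable with unrestricted queries. There is an algorithm $\ca$ that receives $s$, $\epsilon$ and a multi-output circuit $C$ with a distinguished output $e$, and learns with unrestricted queries every target
\[
G(w)=h(C(w))\vee e(w),
\]
where $h\in\ch'$ has size at most $s$ and reads an unknown list of distinct outputs of $C$. Under any distribution, its expected loss is at most $\epsilon$. The algorithm and its hypothesis run in time $\poly(|C|,s,1/\epsilon)$, whatever examples and answers are supplied.
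\end{lemma}

\begin{proof}
Assume that distinct outputs are distinct gates. The function $h\vee e\vee\psi_C$ belongs to $\ch'$, equals $G(w)$ on the transcript of $w$, and equals $1$ on non-transcripts. Run the learner for $\ch'$ on the transcripts of the examples. Answer a query at the transcript of $w$ by querying $G(w)$, and answer all other queries by $1$. Compose the hypothesis with the transcript map. Repetition and validation give the bound on the expected loss, and a clock enforces the time bound.
\end{proof}

\section{Eliminating Unrestricted Queries}

We will use random examples as encryptions of their labels. For $y\in\{-1,1\}$, let $\cd_y$ be $\cd$ conditioned on $F(x)=y$, and define a distribution on $\cx_{2kn}$ by
\[
\Enc_k(y)=\cd_y^{\,k}\times\cd_{-y}^{\,k}.
\]
The next definition asks that a concept can decrypt $t$ such encryptions and compare the results with $t$ bits read from tables.

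\begin{definition}\label{def:check}
A class $\ch'$ \emph{checks} $\ch$ if it contains $\ch$, with a polynomial increase in size, and there are positive integer polynomials $W=W(n,s)$ and $k=k(n,s,t)$ with the following property. For every $F\in\ch$ of size at most $s$, every $\cd$ under which both labels occur, and every $t$, there is a function $f:\cx_{2kn}\to[-W,W]$ such that:
\begin{enumerate}
\item For both values of $y$, $\Pr_{x\sim\Enc_k(y)}\left[|f(x)-y|\ge\frac1{2t}\right]\le2e^{-t}$.
\item For every $m$ and every table $\xi\in\{-1,1\}^{[t]\times[m]}$ there is $h\in\ch'$ of size $\poly(n,s,t,m)$, whose inputs are $x_1,\dots,x_t\in\cx_{2kn}$ and bits $(e_{j,v})_{j\in[t],v\in[m]}$, such that if for each $j$ exactly one bit $e_{j,v_j}$ is true, then
\[
h=-1\iff\sum_{j=1}^t\xi_{j,v_j}f(x_j)>t-1 .
\]
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $\ch'$ is guardable and checks $\ch$. If $\ch'$ is learnable with unrestricted queries, then $\ch$ is PAC learnable.
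\end{theorem}

\noindent{\bf Idea} By boosting, it suffices to tell real encryptions from ones that do not depend on the plaintext. We give the learner examples that carry encrypted authentication tags, and answer every query at a new point as though its tag were invalid. If these answers are right, the learner's hypothesis distinguishes the two kinds of encryption.

Otherwise the learner forges tags. A forgery contains ciphertexts and, implicitly, a claim about their plaintexts. With real encryptions, this claim correlates with a function of the ciphertexts. With the other kind, we prove that it correlates with no function of them. The two cases therefore differ in the entropy of a distribution that we can sample. Finally, we apply the learner to a second problem, built from the circuit of this sampler. Whatever it does there either estimates the entropy or learns $F$.

\medskip

Throughout this section we assume the hypotheses of the theorem and fix $F\in\ch$ and $\cd$. We let $\ca$ be the algorithm of Lemma~\ref{lem:circuit} with $\epsilon=1/100$. The algorithms we construct may draw examples of $F$, but never query it. A hypothesis is \emph{good} if its loss is at most $1/10$.

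\subsection{Estimating entropy}

A circuit $\phi$ with $\lambda$ input bits is \emph{$\kappa$-lossy} if it takes at most $2^{\lambda-\kappa}$ values. It is \emph{$\kappa$-injective} if at most a $2^{-\kappa}$ fraction of its inputs share their value with another input.

\begin{lemma}\label{lem:collision}
Given $\phi$ and $\kappa$, one can output a verdict and a list of hypotheses in time $\poly(n,s,|\phi|,\kappa)$, with the following guarantee. If $\phi$ is $\kappa$-lossy or $\kappa$-injective, then except with probability $2^{-\kappa}\poly(n,s,|\phi|,\kappa)$, the verdict correctly says which, or the list contains a good hypothesis.
\end{lemma}

\begin{proof}
Extending $\phi$ by the identity on extra input bits preserves both properties, so assume $\mu:=\lambda-1\ge n$. A \emph{key} consists of a uniform shift $\omega\in\F_2^\lambda$ and a uniform linear map $\pi$ from the output space of $\phi$ to $\F_2^\mu$. It defines the hash function
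\[
\chi(v)=\pi(\phi(v+\omega)),\qquad v\in\F_2^\lambda .
\]
From a collision $\chi(v)=\chi(v')$ with $v\ne v'$, we derive the verdict ``lossy'' if $\phi(v+\omega)=\phi(v'+\omega)$, and ``injective'' otherwise.

If $v$ is independent of the key, the probability that \emph{some} $v'$ gives a wrong verdict is at most $2^{1-\kappa}$. Indeed, in the lossy case each of the at most $2^{\lambda-\kappa}$ other values of $\phi$ collides with $\phi(v+\omega)$ under $\pi$ with probability $2^{-\mu}$. In the injective case, $v+\omega$ is uniform, so it shares its value with another input with probability at most $2^{-\kappa}$.

\emph{The tree.} Draw $M=2^\Delta$ examples of $F$, pad their instances to $\mu$ bits, and place them at the leaves of a complete binary tree. If the children of a node hold strings $a,b\in\F_2^\mu$, the node holds $z_\mu$, where $z_0=a$ and $z_i=\chi_i(z_{i-1},b_i)$ for $i\in[\mu]$. Each level of the tree has its own $\mu$ independent keys. There are fewer than $M\mu$ calls to hash functions, and the input of each call is independent of its key. Hence, except with probability $M\mu2^{1-\kappa}$, every collision with the input of one of these calls, under the key of that call, gives the correct verdict.

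An \emph{opening} $w$ consists of a leaf index $i$, an instance $x\in\cx_n$, and $\Delta$ strings, one for each sibling along the path from leaf $i$. It is \emph{valid} if recomputing the path gives the string at the root. Let $w_i$ be the true opening of leaf $i$.

A valid $w\ne w_i$ with index $i$ yields a collision with a call in the tree. To see this, take the last call at which the computations for $w$ and $w_i$ have different inputs. Its output is either the root, or consists of input bits of later calls. In both cases the two outputs agree.

\emph{A run.} Let $G(w)=F(x)$ for valid $w$, and $G(w)=1$ otherwise. This target has the form of Lemma~\ref{lem:circuit}, with a circuit of size $\poly(n,|\phi|,\Delta)$ in which the keys and the root are built in. So $\ca$ runs in time $T=\poly(n,s,|\phi|,\Delta)$, and we can choose $\Delta=O(\log(2ns|\phi|))$ with $M\ge100T$. Run $\ca$ under the uniform distribution on $w_1,\dots,w_M$. Answer an invalid query by $1$, and a query $w_i$ by the label of leaf $i$. On any other query, \emph{stop} and derive a verdict from the collision.

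\emph{A hypothesis.} Fix the examples and all random choices of a run, together with a uniform $i^*\in[M]$. Given $x$, replace the example at leaf $i^*$ by $(x,1)$, rebuild the tree, and perform the run. If it stops, output $1$. Otherwise output the prediction of $\ca$'s hypothesis on $w_{i^*}$.

For $x\sim\cd$, compare this with the run in which the replacement is $(x,F(x))$. The latter is distributed as an ordinary run, and $i^*$ is independent of it. The two agree unless the label of leaf $i^*$ is consulted, which has probability at most $T/M$. An ordinary run that does not stop is a correct execution of $\ca$. Therefore, if runs stop with probability $\sigma$, the expected loss of our hypothesis is at most $\sigma+1/100+1/100$.

Perform $40\kappa$ independent runs and report the first verdict obtained, or an arbitrary verdict if there is none. Also list $\kappa$ independent hypotheses. If $\sigma\ge0.03$, some run stops except with probability $2^{-\kappa}$, and a wrong verdict appears with probability at most $40\kappa M\mu2^{1-\kappa}$. If $\sigma<0.03$, each hypothesis is good with probability at least $1/2$, by Markov's inequality.
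\end{proof}

\begin{lemma}\label{lem:entropy}
Given a circuit $\Gamma$ and $\eta\in(0,1)$, one can output a number and a list of hypotheses in time $\poly(n,s,|\Gamma|,1/\eta)$, with the following guarantee. With probability at least $1-\eta$, the number is within $\eta$ of the entropy $H(\Gamma)$ of the output of $\Gamma$ on a uniform input, or the list contains a good hypothesis.
\end{lemma}

\begin{proof}
Let $\Gamma$ have $\lambda$ input bits. For a uniform input, the logarithm of the size of its fiber lies in $[0,\lambda]$ and has mean $\bar h=\lambda-H(\Gamma)$. Put $\zeta=\eta/3$ and $R=\lceil(\kappa+2)\lambda^2/\zeta^2\rceil$, and let $\Gamma^R$ consist of $R$ parallel copies of $\Gamma$. Call an input of $\Gamma^R$ \emph{typical} if its fiber has size between $2^{R(\bar h-\zeta)}$ and $2^{R(\bar h+\zeta)}$. By Hoeffding's inequality, at most a $2^{-\kappa-1}$ fraction of the inputs are atypical. Also $2^{-R\zeta}\le2^{-\kappa-1}$.

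For $0\le m\le R(\lambda+1)$ define
\[
\phi_m(\omega,A)=\left(\Gamma^R(\omega),\,A,\,A\omega\right),\qquad \omega\in\F_2^{R\lambda},\quad A\in\F_2^{m\times R\lambda}.
\]
Suppose $m\ge R(\bar h+2\zeta)$. A typical $\omega$ collides under $A$ with another member of its fiber with probability at most $2^{-R\zeta}$. So $\phi_m$ is $\kappa$-injective.

Suppose $m\le R(\bar h-2\zeta)$. There are at most $2^{R\lambda-R(\bar h-\zeta)}$ typical fibers, and for each $A$ each of them contributes at most $2^m$ values. The ratio of the size of the image to the size of the domain is thus at most $2^{-R\zeta}+2^{-\kappa-1}$. So $\phi_m$ is $\kappa$-lossy.

Apply Lemma~\ref{lem:collision} to every $\phi_m$ and merge the lists. If all verdicts in these two ranges are correct, the least $m$ with verdict ``injective'' satisfies $|m/R-\bar h|\le2\zeta+1/R\le\eta$, and we output $\lambda-m/R$. The total failure probability is $2^{-\kappa}\poly(n,s,|\Gamma|,1/\eta,\kappa)$. This is at most $\eta$ for a suitable $\kappa=O(\log(2ns|\Gamma|/\eta))$.
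\end{proof}

\subsection{Two lemmas on decision trees}

Let $Y\in\{-1,1\}^{[L]\times[B]}$ be uniform. For $I\in[B]^L$, write $Y_I=(Y_{i,I_i})_{i\in[L]}$. The first lemma says that, for nearly all $I$, a function of $Y$ reveals no more about $Y_I$ than a shallow decision tree does.

\begin{lemma}\label{lem:tree}
Let $g:\{-1,1\}^{[L]\times[B]}\to[-1,1]$, let $0<\delta\le1$, and suppose $B\ge32L^2/\delta^2$. For all but a $2^{-K}$ fraction of $I\in[B]^L$, there is a decision tree $\ct$ of depth at most $K$, with leaf values in $[-1,1]$, such that
\[
\bigl|\E[g(Y)\mid Y_I=z]-\ct(z)\bigr|\le\delta\qquad\text{for every }z\in\{-1,1\}^L .
\]
\end{lemma}

\begin{proof}
Put $\theta=\delta/(2L)$, and identify $I$ with the set of variables $\{(i,I_i):i\in[L]\}$. For a restriction $g'$ of $g$, call a nonempty set $U$ of free variables \emph{heavy} if its Fourier coefficient satisfies $|\widehat{g'}(U)|\ge\theta^{|U|}$. By Parseval's identity, $g'$ has at most $\theta^{-2m}$ heavy sets of size $m$.

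The tree starts with $g'=g$. While $g'$ has a heavy set $U\subseteq I$, it reads the variables of the first such set and restricts $g'$ accordingly. When there is none, it outputs $\widehat{g'}(\emptyset)$. At that point,
\[
\E[g(Y)\mid Y_I=z]=\sum_{U\subseteq I}\widehat{g'}(U)\prod_{(i,I_i)\in U}z_i ,
\]
where $U$ ranges over sets of free variables. The nonempty sets contribute at most $(1+\theta)^L-1\le\delta$ in absolute value.

If the depth exceeds $K$, then $I$ contains disjoint sets $U_1,U_2,\dots$ of total size $m>K$, with assignments to them, such that each set is heavy after the earlier assignments are made. Count all such sequences, ignoring $I$. There are at most $2^m$ choices of the sizes, $\theta^{-2m}$ choices of the sets, and $2^m$ choices of the assignments. Each sequence is contained in a random $I$ with probability at most $B^{-m}$. Since $4/(\theta^2B)\le1/2$, the probability that the depth exceeds $K$ is at most $\sum_{m>K}2^{-m}=2^{-K}$.
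\end{proof}

Next we define the pads used in our tags. Let $Q$ be a power of two. For a string $u\in\F_2^\Lambda$, let $P_u(\alpha)=\sum_{i=1}^\Lambda u_i\alpha^{i-1}$, a polynomial over $\F_Q$. For each $j\in[t]$, draw independently a uniform $\alpha_j\in\F_Q$ and a uniform table $\tau_j:\F_Q\to\{-1,1\}$. Set
\[
p_j(u)=\tau_j(P_u(\alpha_j)).
\]

\begin{lemma}\label{lem:xor}
Fix $u^*\in\F_2^\Lambda$ and $O\subseteq[t]$, and suppose $Q\ge(K+1)^2\Lambda/\nu$. Let $\ct$ be a decision tree of depth at most $K$, with leaf values in $[-1,1]$, that reads values $p_j(u)$ with $u\ne u^*$. Then
\[
\Bigl|\E\Bigl[\ct\cdot\prod_{j\in O}p_j(u^*)\Bigr]\Bigr|\le\nu^{|O|}.
\]
\end{lemma}

\begin{proof}
First suppose that $O=\{j\}$ and $\ct$ reads only $p_j$. Consider the experiment in which distinct strings, including $u^*$, receive independent uniform bits. Here the correlation is $0$, and the at most $K+1$ strings involved are independent of $\alpha_j$. Two of their polynomials agree at $\alpha_j$ with probability at most $\binom{K+1}{2}\Lambda/Q\le\nu/2$. The true experiment can be coupled with this one so that they coincide unless that happens. Hence the true correlation is at most $\nu$ in absolute value.

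For the general case, note that the pairs $(\alpha_j,\tau_j)$ remain independent conditioned on reaching any node of $\ct$. At a node where $p_j$ has been read $m_j$ times, let $v_j$ be the largest conditional correlation with $p_j(u^*)$ that is achievable with $K-m_j$ further reads of $p_j$ away from $u^*$. One more read of $p_j$ does not increase $v_j$ in expectation, and leaves $v_{j'}$ unchanged for $j'\ne j$. So $\prod_{j\in O}v_j$ is a supermartingale along the path. At the root it is at most $\nu^{|O|}$, by the first case. At a leaf it is at least $\bigl|\E[\prod_{j\in O}p_j(u^*)\mid\text{leaf}]\bigr|$.
\end{proof}

\subsection{An algorithm}

We now prove Theorem~\ref{thm:main}. Schapire's theorem~\cite{Sch} states that a class is PAC learnable if some polynomial time algorithm finds, under every distribution and with high probability, an efficiently computable hypothesis whose correlation with the target is at least $1/\poly(n,s)$. We construct such an algorithm.

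If $|\E_\cd F|\ge1/3$, a constant hypothesis suffices. Otherwise we can sample $\cd_1$ and $\cd_{-1}$ by rejection. Cutting off the sampling after polynomially many attempts changes the probabilities below by an exponentially small amount, which we ignore.

A \emph{test} is a polynomial time algorithm that receives examples of $F$, and also samples from a source $\cs$. In the \emph{real world} $\cs=\cd_{-1}$, and in the \emph{ideal world} $\cs=\cd_1$. We can simulate both worlds. The \emph{advantage} of a test is its acceptance probability in the real world minus that in the ideal world.

\begin{claim}\label{cl:hybrid}
Suppose that a test draws $m$ samples from $\cs$ and has advantage at least $m\zeta>0$. Then we can efficiently sample a hypothesis $g$ such that, with probability at least $\zeta/2$, one of $g,1,-1$ has correlation at least $\zeta/4$ with $F$.
\end{claim}

\begin{proof}
Choose $i\in[m]$ uniformly. Fix the coins and examples of the test, fix its first $i-1$ source samples from $\cd_{-1}$, and fix its last $m-i$ source samples from $\cd_1$. Let $g(x)=-1$ exactly when the test accepts with $x$ as its $i$-th source sample. By telescoping, $Z=\E_{\cd_1}g-\E_{\cd_{-1}}g$ has mean at least $2\zeta$. Since $Z\le2$, we have $Z\ge\zeta$ with probability at least $\zeta/2$. Finally,
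\[
\E_\cd[gF]=\frac Z2+\frac{\E_\cd F}{2}\left(\E_{\cd_1}g+\E_{\cd_{-1}}g\right)\ge\frac Z2-|\E_\cd F| . \qedhere
\]
\end{proof}

A test \emph{encodes} a bit $y$ by sampling $\Enc_k(y)$ with $\cs$ in place of $\cd_{-1}$. In the ideal world, the encoding is independent of $y$.

\paragraph{The target.}
Let $r$ and $t_0\ge\max(r,2)$ be constants, fixed below. Let $t$ be the least power of two with $t\ge t_0(nsW)^8$, and take $k$ and $f$ from Definition~\ref{def:check}. Put
\[
\Lambda=2knt,\qquad \ell=2knr,\qquad K=\ell+t,\qquad \nu=\sqrt{r/t},
\]
and let $Q$ be the least power of two with $Q\ge(K+1)^2\Lambda t$. Lemma~\ref{lem:xor} applies with these values.

For $u=(x_1,\dots,x_t)\in(\cx_{2kn})^t$ and a \emph{tag} $\rho\in\{-1,1\}^t$, define $G(u,\rho)\in\{-1,1\}$ by
\[
G(u,\rho)=-1\iff\sum_{j=1}^t\rho_j\,p_j(u)\,f(x_j)>t-1 .
\]
This target has the form of Lemma~\ref{lem:circuit}, with $e$ constantly false. The circuit $C$ outputs $u$ and, for all $j\in[t]$, $\alpha,v\in\F_Q$ and $\sigma\in\{-1,1\}$, a bit telling whether $P_u(\alpha)=v$ and $\rho_j=\sigma$. The concept $h$ reads $u$ and, for each $j$, the $2Q$ bits with $\alpha=\alpha_j$. It is given by Definition~\ref{def:check} with the table $\xi_{j,(v,\sigma)}=\sigma\tau_j(v)$. The circuit $C$ does not depend on $F$ or on the pads.

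Since $n,s,r\le t$, the size of $h$ and of $C$ is at most a power of $t$ whose exponent does not depend on $r$ or $t_0$. So $\ca$ runs in time $T=t^c$, for an integer $c$ that does not depend on $r$ or $t_0$. Now set
\[
r=8c+4,\qquad \gamma=\frac{(2W)^{-r}}{10T},\qquad \eta=\frac{\gamma^2}{100}.
\]
For a large enough constant $t_0$,
\begin{equation}\label{eq:par}
(2\nu)^r\le\eta,\qquad 2^{-t}\le\eta,\qquad 2(T+1)te^{-t}\le\frac1{100}.
\end{equation}
For the first inequality, $t_0\ge8^4r^2$ gives $8W^2\sqrt r\le t^{1/4}$, and so
\[
\frac{(2\nu)^r}{\gamma^2}=100\,t^{2c}\left(8W^2\sqrt{r/t}\right)^r\le100\,t^{2c-r/4}=\frac{100}{t}.
\]
The other two hold because $T$ and $1/\eta$ are at most fixed powers of $t$.

\paragraph{The simulation.}
A \emph{row} consists of $t$ uniform bits $y_{i1},\dots,y_{it}$ and their encodings $u_i=(x_{i1},\dots,x_{it})$. Given $T$ rows, draw the pads $p_1,\dots,p_t$ and uniform signs $\sigma_1,\dots,\sigma_T$. Define the tag $\rho_i$ by
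\[
\rho_{ij}=y_{ij}\,p_j(u_i).
\]
Run $\ca$, giving it the point $(u_i,-\sigma_i\rho_i)$ with label $\sigma_i$ as its $i$-th example. Answer a query by $-1$ if it equals $(u_i,\rho_i)$ for some $i$, and by $1$ otherwise. This requires no knowledge of $f$.

A query $(u,\rho)$ is \emph{fresh} if $u\notin\{u_1,\dots,u_T\}$. It is a \emph{forgery} if it is fresh and $G(u,\rho)=-1$. Let $p_{\rm forge}$ be the probability, in the real world, that the simulation contains a forgery.

\paragraph{The first test.}
Generate $T+1$ rows and run the simulation on the first $T$. Form one more example from the last row, using the same pads and a new sign. Accept if $\ca$'s hypothesis predicts its label.

\begin{claim}\label{cl:first}
If $p_{\rm forge}\le1/10$, the first test has advantage at least $1/3$.
\end{claim}

\begin{proof}
In the ideal world, $\rho_{T+1}$ is uniform and independent of $u_{T+1}$, of $\sigma_{T+1}$ and of the simulation. So the test accepts with probability exactly $1/2$.

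In the real world, by~\eqref{eq:par}, all the inequalities $|f(x_{ij})-y_{ij}|<1/(2t)$ hold except with probability $1/100$. When they hold, the sum defining $G(u_i,\rho)$ differs from $\sum_j\rho_j\rho_{ij}$ by less than $1/2$. The latter sum is $t$ if $\rho=\rho_i$, and is at most $t-2$ otherwise. So all labels, and all answers to queries that are not fresh, agree with $G$. The answer to a fresh query is correct unless the query is a forgery. Given the pads, the examples are independent and identically distributed. Comparing with a correct execution of $\ca$, the test accepts with probability at least $1-1/100-1/100-p_{\rm forge}\ge0.88$.
\end{proof}

\paragraph{The second test.}
Let $L=Tt$ be the number of positions $(i,j)$ in $T$ rows, and let $B$ be the least power of two with $B\ge32L^2/\eta^2$. Generate a \emph{pool}, consisting of uniform bits $Y\in\{-1,1\}^{[L]\times[B]}$ and an array $X$ of their encodings. With the pool built in, construct a circuit $\Gamma$ that does the following.
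\begin{enumerate}
\item Choose a uniform $I\in[B]^L$. Fill the $T$ rows with the bits $Y_I$ and their encodings $X_I$, and run the simulation.
\item Choose a uniform query number in $[T]$, and independent uniform indices $J_1,\dots,J_r\in[t]$.
\item If the chosen query exists and is fresh, write it as $(u^*,\rho^*)$ with $u^*=(x_1^*,\dots,x_t^*)$, and output
\[
a=(x^*_{J_1},\dots,x^*_{J_r})\in\cx_\ell,\qquad
\beta=\prod_{l=1}^r\rho^*_{J_l}\,p_{J_l}(u^*).
\]
Otherwise output a fixed string $a\in\cx_\ell$ and an independent uniform sign $\beta$.
\end{enumerate}
All these choices are made from sets whose sizes are powers of two, and $|\Gamma|=\poly(n,s)$. For a fixed pool, define
\[
\Def=1-H(\beta\mid a)=1-H(a,\beta)+H(a).
\]
The test applies Lemma~\ref{lem:entropy}, with parameter $\eta$, to estimate $H(a,\beta)$ and $H(a)$. It clips the resulting estimate of $\Def$ to $[0,1]$, and accepts with that probability.

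To analyze the test, define for a fixed pool
\[
\Cor=\max_{\Phi:\cx_\ell\to[-1,1]}\E[\beta\,\Phi(a)]=\E\bigl|\E[\beta\mid a]\bigr| .
\]
A sign with mean $b$ has entropy $1-\frac1{\ln2}\sum_{i\ge1}\frac{b^{2i}}{2i(2i-1)}$, which lies between $1-|b|$ and $1-b^2/2$. By Jensen's inequality,
\begin{equation}\label{eq:def}
\Cor^2/2\le\Def\le\Cor .
\end{equation}

\begin{claim}\label{cl:real}
If $p_{\rm forge}>1/10$, then in the real world $\E[\Def]\ge\gamma^2/2$.
\end{claim}

\begin{proof}
Take $\Phi(a)=\prod_{l=1}^r\bigl(f(a_l)/W\bigr)$, where $a_1,\dots,a_r$ are the blocks of $a$. If the chosen query is missing or not fresh, $\beta\Phi(a)$ has conditional mean $0$. If it is fresh, averaging over $J_1,\dots,J_r$ gives
\[
\Bigl(\frac1{tW}\sum_{j=1}^t\rho_j^*\,p_j(u^*)\,f(x_j^*)\Bigr)^r .
\]
This is nonnegative because $r$ is even, and it is at least $(2W)^{-r}$ for a forgery. Over a random pool, the selected rows have the same distribution as newly generated rows. So the chosen query is a forgery with probability at least $1/(10T)$. Hence $\E[\Cor]\ge\gamma$, and the claim follows from~\eqref{eq:def} and Jensen's inequality.
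\end{proof}

\begin{claim}\label{cl:ideal}
In the ideal world, $\E[\Def]\le3\eta$.
\end{claim}

\begin{proof}
Here $X$ is independent of $Y$. Fix $X$. For each $Y$, let $\Phi_Y$ attain the maximum in the definition of $\Cor$. By~\eqref{eq:def}, it suffices to bound $\E[\beta\,\Phi_Y(a)]$, where the expectation now includes $Y$. Outcomes without a fresh query contribute $0$.

Let $V$ consist of $I$, the tags $\rho_1,\dots,\rho_T$, and all other random choices of $\Gamma$ except the pads. We need three facts.
\begin{itemize}
\item $V$ is independent of the pads. Indeed, $Y_I$ is uniform and independent of $I$ and the pads, and it masks the values $p_j(u_i)$ in the tags.
\item $V$ determines $u_1,\dots,u_T$, the chosen query, whether that query is fresh, and $a$. This is because the simulation uses the pads only through the tags.
\item Given $V$ and the pads, $Y$ is uniform subject to $Y_I=z$, where $z_{ij}=\rho_{ij}\,p_j(u_i)$.
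\end{itemize}
Apply Lemma~\ref{lem:tree}, with $\delta=\eta$, to each of the $2^\ell$ functions $Y\mapsto\Phi_Y(a')$, $a'\in\cx_\ell$. Except for a $2^{\ell-K}=2^{-t}$ fraction of the choices of $I$, all of them have approximating trees.

Fix $V$ with such an $I$ and with a fresh query. By the second fact, $a$ is now fixed; let $\ct$ be its tree. By the third fact, replacing $\Phi_Y(a)$ with $\ct(z)$ changes the conditional expectation of $\beta\,\Phi_Y(a)$ by at most $\eta$. The tree reads at most $K$ values $p_j(u_i)$, and $u_i\ne u^*$ for all $i$. Up to a sign determined by $V$, we have $\beta=\prod_{j\in O}p_j(u^*)$, where $O$ is the set of indices that occur an odd number of times among $J_1,\dots,J_r$. By the first fact, Lemma~\ref{lem:xor} applies and gives $|\E[\beta\,\ct(z)\mid V]|\le\nu^{|O|}$. Altogether,
\[
\E[\Cor]\le2^{-t}+\eta+\E\bigl[\nu^{|O|}\bigr].
\]
The sequence $J_1,\dots,J_r$ takes exactly $m$ distinct values with probability at most $\binom rm(r/t)^{r-m}$. In that case at least $2m-r$ values occur exactly once. As $\nu\le1$,
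\[
\E\bigl[\nu^{|O|}\bigr]\le\sum_{m=1}^r\binom rm\nu^{2(r-m)}\nu^{2m-r}\le(2\nu)^r .
\]
The claim follows from~\eqref{eq:par}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The weak learner collects the following candidates:
\begin{itemize}
\item the two constants;
\item polynomially many hypotheses sampled by Claim~\ref{cl:hybrid} from each of the two tests;
\item all hypotheses listed by Lemma~\ref{lem:entropy} during polynomially many executions of the second test in each world.
\end{itemize}
It returns the candidate that does best on a new sample of polynomial size. By Hoeffding's inequality, it is enough to show that, with high probability, some candidate has correlation at least $1/\poly(n,s)$.

If $p_{\rm forge}\le1/10$, this follows from Claims~\ref{cl:hybrid} and~\ref{cl:first}. It also holds if, in one of the two worlds, an execution of the second test lists a good hypothesis with probability at least $\eta$.

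In the remaining case, in each world, the estimate of $\Def$ is within $2\eta$ of the truth except with probability $3\eta$. So the acceptance probability of the second test is within $5\eta$ of $\E[\Def]$. By Claims~\ref{cl:real} and~\ref{cl:ideal}, its advantage is at least
\[
\gamma^2/2-3\eta-10\eta\ge\gamma^2/3 .
\]
Since $r$ is a constant, $\gamma\ge1/\poly(n,s)$, and Claim~\ref{cl:hybrid} applies again. Schapire's theorem completes the proof.
\end{proof}

\section{Lower Bounds}

To apply Theorem~\ref{thm:main}, we first list guardable classes. DNFs, formulas, general circuits, and circuits of depth $d\ge2$ with an OR output gate are clearly guardable. So are unions of halfspaces, since a term is a halfspace, and decision lists of terms, since the terms of $\psi$ can be placed first.

For a PTF or a threshold circuit of depth $d\ge2$, write $h=\sign(p)$, where $p$ is the top-level sum, and let $W\ge1$ bound $|p|$. Then
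\[
h\vee\psi=\sign\Bigl(p+W\sum_{g\text{ a term of }\psi}8\cdot\ind[g]\Bigr).
\]
Here $8\cdot\ind[g]$ is an integer polynomial of degree at most $3$ and $\ell^1$ norm $8$. It also equals $4+4g$, where $g$ is computed by one threshold gate. So both classes are guardable. They remain so if weights are arbitrary and only gates or monomials are counted.

\begin{corollary}\label{cor:thr}
Unrestricted queries cannot help to learn polynomial threshold functions, or depth-$d$ threshold circuits for any $d\ge2$, with polynomially bounded integer weights.
\end{corollary}

\begin{proof}
We show that each of these classes checks itself. Write $F=\sign(p)$ with $p=\sum_iw_ig_i$. The $g_i$ are monomials in the first case. In the second, they are constants, variables, or gates of depth at most $d-1$. After replacing $p$ by $2p+1$, we have $F(x)p(x)\ge1$ for all $x$, and $\sum_i|w_i|\le W:=2s+1$. Therefore
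\[
\Delta:=\E_{\cd_1}p-\E_{\cd_{-1}}p\in[2,2W].
\]
Let $k=8t^3W^2$ and
\[
f(x^1,\dots,x^k,\bar x^1,\dots,\bar x^k)=\frac1k\sum_{i=1}^k\frac{p(x^i)-p(\bar x^i)}{\Delta}.
\]
Each summand lies in $[-W,W]$, and under $\Enc_k(y)$ the summands are independent with mean $y$. By Hoeffding's inequality, a deviation of $1/(2t)$ has probability at most $2\exp(-k/(8t^2W^2))=2e^{-t}$. This is the first requirement of Definition~\ref{def:check}.

For the second, let
\[
S=\sum_{j,v}\xi_{j,v}\,\ind[e_{j,v}]\cdot k\Delta f(x_j),\qquad
h=\sign\bigl(2\lfloor k\Delta(t-1)\rfloor-2S\bigr).
\]
As $S$ is an integer, $h=-1$ exactly when $S>k\Delta(t-1)$, as required. Moreover, $2S$ is an integer combination, of polynomial total weight, of products $2\cdot\ind[e]\,g$, where $e$ is a variable and $g$ is a copy of some $g_i$.

If $g$ is a monomial, then $2\cdot\ind[e]\,g=g+eg$, so the degree grows by at most one. For circuits, $2\cdot\ind[e]\,g=2(e\wedge g)+1-e$. Write $g=\sign(p')$ with $|p'|\le W$. Then $e\wedge g=\sign(p'+W(e-1))$ is a gate of depth at most $d-1$. So $h$ has depth at most $d$ and polynomial size.
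\end{proof}

\begin{corollary}\label{cor:bool}
\begin{enumerate}
\item Unrestricted queries cannot help to learn formulas or general circuits.
\item If depth-$(d+1)$ circuits are learnable with unrestricted queries, then depth-$d$ circuits are PAC learnable. In particular, circuits of every constant depth are learnable with unrestricted queries if and only if circuits of every constant depth are PAC learnable.
\item If DNFs are learnable with unrestricted queries, then functions that have both a DNF and a CNF of size $s$ are PAC learnable in time $\poly(n,s,1/\epsilon)$. These include decision trees with $s$ leaves and $(\log s)$-juntas.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $k=W=1$ and $f(x^1,\bar x^1)=F(x^1)$, so that decoding never fails. A sum of $t$ signs exceeds $t-1$ only when all of them are $1$. Hence we may take
\[
h=\bigvee_{j,v}\Bigl(e_{j,v}\wedge\bigl(F(x_j^1)=-\xi_{j,v}\bigr)\Bigr).
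\]
This is a formula or circuit of polynomial size if $F$ is one. If $F$ and $\neg F$ have small DNFs, distributing each $e_{j,v}$ over the terms gives a small DNF.

Suppose $F$ has depth $d$, so that $\neg F$ does too. If the output gate of a copy of $F$ or $\neg F$ is an AND, add $e_{j,v}$ to its inputs. If it is an OR, distribute $e_{j,v}$ over its inputs and merge it with the outer OR. Thus $h$ has depth at most $d+1$ and an OR output gate. In each case Theorem~\ref{thm:main} applies.
\end{proof}

For the remaining guardable classes, we determine the power of every radius outside a narrow window below $n/2$.

\begin{theorem}\label{thm:half}
Let $\ch$ be guardable.
\begin{enumerate}
\item For every $\epsilon_0>0$, $\left(n/2-n^{1/2+\epsilon_0}\right)$-local queries cannot help to learn $\ch$.
\item If $\ch$ is learnable with unrestricted queries, it is learnable with $(n/2)$-local queries.
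\end{enumerate}
In particular, both statements hold for DNFs, intersections of halfspaces, decision lists of terms, depth-$d$ circuits for $d\ge2$, and PTFs and depth-$d$ threshold circuits with arbitrary weights.
\end{theorem}

\begin{proof}
For the first statement, we give a reduction of ``type A'' in the sense of~\cite{BDS}, based on the small-bias code of~\cite{AGHP}. Assume $\epsilon_0<1/2$. Let $Q\ge n$ be a power of two, and identify $\F_Q$ with $\F_2^{\log Q}$. For $x\in\F_2^n$ and $\alpha,\beta\in\F_Q$, put $c_{\alpha\beta}(x)=\langle P_x(\alpha),\beta\rangle$. These bits are linear in $x$. For $x\ne0$, the average of $(-1)^{c_{\alpha\beta}(x)}$ over $\alpha,\beta$ equals $\Pr_\alpha[P_x(\alpha)=0]\le n/Q$.

Let $C$ compute these $Q^2$ bits with at most $nQ^2$ gates, and then the XORs of all $Q^4$ ordered pairs of them. Its transcripts have length $N$ with $Q^4\le N\le Q^4+2nQ^2$. Taking all pairwise XORs squares the bias. So two distinct transcripts are at distance at least
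\[
\frac{Q^4}{2}\Bigl(1-\frac{n^2}{Q^2}\Bigr)\ge\frac N2-2n^2\sqrt N .
\]
For a suitable $Q=\poly(n)$, this exceeds $N/2-N^{1/2+\epsilon_0}$. Run the local learner on the transcripts of the examples, with target $F\vee\psi_C\in\ch$. Each query is either a training point, whose label we know, or a non-transcript, whose label is $1$. Composing the hypothesis with the transcript map gives a PAC learner.

For the second statement, draw $m$ examples, and let $Z$ be the set of points at distance more than $n/2$ from all of them. Among any $m+1$ points of $\cx_n$, those at distance more than $n/2$ from all the others have pairwise negative inner products. There are at most $n+1$ such vectors in $\mathbb R^n$. By symmetry, $\E[\cd(Z)]\le(n+1)/(m+1)$.

Apply Lemma~\ref{lem:circuit}, with accuracy $\epsilon/10$, to the target that equals $1$ on $Z$ and $F$ elsewhere. Every query to this target can be answered using at most one $(n/2)$-local query to $F$. For $m=\lceil10(n+1)/\epsilon\rceil$, the expected loss with respect to $F$ is at most $\epsilon/5$, and Markov's inequality finishes the proof.

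Intersections of halfspaces, and circuits with an AND output gate, are handled by negating the labels. When the type of the output gate is unknown, we try both and validate.
\end{proof}

\section{Conclusion and Future Work}

For classes that can verify a computation and decrypt their own examples, membership queries add nothing to polynomial time distribution free learning, whether or not one-way functions exist. A learner whose queries defeat our simulation can itself be used to learn from random examples. The reduction uses the code of the learner, and we have not tried to optimize its polynomial overhead.

The main question left open is whether unrestricted queries can help to learn DNFs. The target in our reduction must reject a wrong claim about either label, so it contains copies of both $F$ and $\neg F$. This is why Corollary~\ref{cor:bool} loses a level of depth. By Theorem~\ref{thm:half}, a negative answer is equivalent to extending the radius in its first statement from $n/2-n^{1/2+\epsilon_0}$ to $n/2$. It would also be interesting to prove Corollary~\ref{cor:thr} for exponentially large weights.

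\end{document}
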